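# The Exact Price of Discovering Prognostic Covariates in Budget-Constrained Sequential Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When pretreatment covariates are costly and the prognostic ones are unknown, a trial must pay to find them. We determine how much precision a given budget buys. Among $p$ independent Gaussian candidates, on the order of $s$ are weakly prognostic, and the budget is of order $ps$. We find the limiting minimax mean squared error for the average treatment effect, including its constant, over all adaptive rules for acquisition, assignment and estimation. The limit is given by an optimal stopping problem for one Brownian motion. When candidates greatly outnumber units, the result covers any bounded distribution of coefficients and unequal costs. When the two numbers are comparable, it covers coefficients of equal magnitude. A design that does not know the coefficient distribution comes arbitrarily close to the bound, with an exactly unbiased estimator. At this budget, no design with a fixed number of batches improves on the difference in means to first order.

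## 1 Introduction

Covariate adjustment helps a randomized trial only if the right covariates were measured. Husar and Volfovsky [1] formulated the problem of learning which ones to measure during the trial, under a hard budget. Their method, DARTS, selects covariates by Thompson sampling. In simulations it closes part of the gap between the unadjusted estimator and an oracle that knows the prognostic set, and in some high-dimensional settings it closes none. Their regret bounds concern a proxy reward. They do not tell us how much of the variance gap can be closed, or whether a failure is due to the method or to the budget.

We answer this question in the sparse linear model with independent covariates. The simplest case shows the form of the answer. Suppose that $s$ of $p$ unit-cost covariates share one coefficient and together explain a proportion $R^2$ of the outcome variance. To first order, finding a fraction $f$ of them costs exactly

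$$
2ps\left\{f+\frac{1-R^2}{R^2}\log\frac1{1-f}\right\} \tag{1}
$$

measurements. The formula reflects a feedback effect. Undiscovered covariates are part of the noise, so each discovery makes the next test cheaper.

Earlier work falls into three groups.

**Design and adjustment with covariates.** Rerandomization [2] and regression adjustment [3] take the measured covariates as given. Carneiro, Lee and Wilhelm [4] choose covariates and sample size under a budget, using data available before the experiment. Here, as in [1], learning is paid for from the trial's own budget.

**Regression with limited attribute observation.** This literature gives rates for prediction error and regret [5–7]. For well-conditioned sparse models, Murata and Suzuki [8] reach constant accuracy with $\tilde O(ps^2)$ observed entries. Saad, Blanchard and Arlot [9] alternate adaptive selection with refitting, as our design does. We know of no exact constant in this literature, or of a corresponding efficiency bound for treatment effects.

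**Sequential search for sparse signals.** Adaptive sampling is known to remove a logarithmic factor from sparse recovery [10–12], and the search for one rare stream is studied in [13, 14]. In those models each stream has its own fixed noise level. In regression the noise is shared and depends on the progress of the search. Our design borrows open-ended tests [15], repeated thresholding [10, 11], and the iterated-logarithm schedule of [16].

**Contributions.** **First**, we derive the optimal learning curve and the exact efficiency bound that it implies. **Second**, we attain the bound without knowing the coefficients, their distribution or the noise level, while retaining valid inference (Theorem 1). **Third**, we prove that no design does better, including those that rerandomize or pool evidence across candidates (Theorem 2). **Fourth**, we show that the number of batches must grow (Theorem 3). This proves, in our regime, the objection to explore-then-commit made informally in [1].

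## 2 Sequential Randomized Trial

**Outcome model.** There are $N$ i.i.d. units, with $N$ even. Their potential outcomes are

$$
Y_i(z)=\mu+\tau(z-\tfrac12)+\beta^\top X_i+\sigma_p\epsilon_i,\qquad (X_i,\epsilon_i)\sim\mathcal N(0,I_{p+1}). \tag{2}
$$

The target is the average treatment effect (ATE) $\tau$. We call covariate $j$ a *signal* if $\beta_j\ne0$ and a *null* otherwise.

**Designs.** Measuring covariate $j$ on one unit costs $c_j$, and we write $c(S)=\sum_{j\in S}c_j$. Costs lie in a fixed finite subset of $(0,1]$. The proportion of candidates with cost $c$ tends to a known $\pi_c>0$.

Units arrive in batches, possibly of size one. Before each batch, the design uses past data and external randomness to choose the batch size and a *panel* $S_i\subseteq[p]$ for each unit. It observes these covariates, assigns treatments by any rule based on what it has seen, and then observes outcomes. It must always satisfy

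$$
\sum_{i=1}^Nc(S_i)\le B,\qquad c(S_i)\le K\quad\text{for all }i.
$$

**Unknown and costly covariates.** As $p\to\infty$, we assume

$$
s\to\infty,\qquad s\ll K\ll p,\qquad s\log(p/s)\ll N,\qquad \frac{B}{ps}\to b\in(0,\infty),\qquad \frac{B}{NK}\to\rho\in[0,1]. \tag{3}
$$

Thus $\rho$ is the smallest fraction of the trial in which the budget can be spent.

Put $\theta_j=\sqrt s\,\beta_j$ and fix a known bound $H\ge2$. A sequence of populations *has limit $(\nu,\sigma)$* if $\max_j|\theta_j|\le H$, $\sigma_p^2\to\sigma^2\in(1/H,H)$, and for each cost $c$,

$$
\frac1{s\pi_c}\sum_{j:\,c_j=c,\ \beta_j\ne0}\delta_{\theta_j}\ \longrightarrow\ \nu_c\quad\text{weakly}.
$$

Each $\nu_c$ is an arbitrary measure on $[-H,H]\setminus\{0\}$ with mass at most $H$. The parameter $s$ only fixes a scale. One may always take $s=B/p$, so the number of signals need not be known.

We treat two cases.

- **(A)** $N/p\to0$, with any $\nu$ and any costs. Continuing to measure discovered signals then has negligible cost.
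- **(B)** $N/p\to\gamma\in(0,\infty)$, with unit costs and $\nu$ supported on $\{-\theta_0,\theta_0\}$. Finding signals and using them then compete for the budget.

**Combining block estimates.** A *block* is an even number $n$ of fresh units with a common panel, half of whom are treated at random. Before the block we fix a bounded vector $\hat\beta$ supported on the panel. The block estimate is the difference between arm means of the residuals $R_i=Y_i-\hat\beta^\top X_i$.

We use $\hat\tau=\sum_ka_k\hat\tau_k$, where the weight $a_k\ge0$ is fixed before block $k$ and $\sum_ka_k=1$. The weighted block errors are martingale differences. Hence $\hat\tau$ is exactly unbiased for the ATE in every i.i.d. population with finite means.

Under (2), a block estimate has conditional variance $4V/n$, where $V=\sigma_p^2+\|\beta-\hat\beta\|^2$. We set $\widehat{\mathrm{se}}^2=\sum_k4a_k^2\tilde V_k/n_k$, where $\tilde V_k$ is the pooled within-arm residual variance of block $k$ (zero if $n_k=2$).

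## 3 Variable selection via optimal stopping

### 3.1 Problem formulation

Suppose the residual variance is $V$. Measuring candidate $j$ on $tsV$ units is roughly like watching a Brownian motion with drift $\theta_j$ for time $t$. Nearly all candidates are nulls, so the nulls determine the cost of a search. Its loss comes from the signals that it abandons. This motivates the following definition.

Draw a cost $c\sim\pi$, and let $W$ be a Brownian motion with drift $\theta$ under $P_\theta$. A stopping time $T$ may use $c$ and external randomness. The event $T<\infty$ means that the candidate is abandoned. Define

$$
\operatorname{miss}(T)=\sum_c\pi_c\int\theta^2P_\theta(T<\infty\mid c)\,\nu_c(d\theta),\qquad
m(t)=\inf\{\operatorname{miss}(T):E_0[cT]\le t\}.
$$

Let $v(t)=\sigma^2+m(t)$, so that $v_0=v(0)$ is the unadjusted outcome variance. The price of Brownian time is the current residual variance. We therefore define $t(x)$ and the *learning curve* $L$ by

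$$
\int_0^{t(x)}v(u)\,du=x,\qquad L(x)=v(t(x)). \tag{4}
$$

The proofs show that $L(x)$ is asymptotically the least residual variance attainable after spending $xps$. The resulting precision is

$$
\Psi=
\begin{cases}
\displaystyle \rho\,\frac{t(b)}b+\frac{1-\rho}{L(b)}&\text{in case (A)},\\[2ex]
\displaystyle \frac1{v_0}\left[1+\max_{0\le x\le b}\frac{\min\{v_0-L(x),\ \theta_0^2(b-x)/\gamma\}}{L(x)}\right]&\text{in case (B)}.
\end{cases} \tag{5}
$$

On this scale the difference in means has precision $1/v_0$, and the oracle has precision $1/\sigma^2$.

### 3.2 The efficiency bound

**Theorem 1 (Attainment and validity).** *Assume (3) and either (A) or (B). For each $\varepsilon>0$ there is a design with $O(\log^*(p/s))$ batches, not depending on $(\nu,\sigma)$, with the following properties. Its estimator is exactly unbiased for every i.i.d. population with finite means. Along every sequence of populations (2) with a limit $(\nu,\sigma)$,*

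$$
\limsup N\,\mathbb E(\hat\tau-\tau)^2\le\frac4\Psi+\varepsilon,\qquad \frac{\hat\tau-\tau}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1).
$$

Here $\log^*$ is the iterated logarithm. The proof is in Appendix A.2.

**Lower bound analysis.** The converse allows the design to know $(\nu,\sigma)$, and it allows biased estimators.

**Theorem 2 (Local minimax lower bound).** *Assume (3) and either (A) or (B), and fix $(\nu,\sigma)$. For every sequence of designs and estimators, there is a sequence of populations with limit $(\nu,\sigma)$ and $|\tau|\le1$ along which*

$$
\liminf N\,\mathbb E(\hat\tau-\tau)^2\ge\frac4\Psi .
$$

The proof is in Appendix A.3. It embeds the data on the nulls in independent Brownian motions and applies the martingale dual of optimal stopping [17, 18] to each. The dual inequality holds path by path, so it applies however the design coordinates its tests.

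**Theorem 3 (A fixed number of batches gains nothing).** *If the number of batches is bounded by a constant, Theorem 2 holds with $4/\Psi$ replaced by $4v_0$.*

The proof is in Appendix A.4.

### 3.3 The design

The design maintains a set $D$ of discovered covariates, which it measures alongside every candidate under test. Appendix A.2 specifies the subroutines and constants.

> **Algorithm 1: Nested search with refitting**
>
> 1. **Survey.** Screen a small random fraction of the candidates thoroughly. Estimate $\nu$ and $\sigma$.
> 2. **Plan.** By backward induction, compute nested stopping rules $T_1\le T_2\le\cdots$ that solve the estimated stopping problem at increasing values of $t$.
> 3. **Search.** In round $r$, test each candidate against the current residual until $T_r$ stops it. A candidate stopped in an earlier round resumes from its saved state.
> 4. **Refit.** After each round, confirm the candidates that reached a fixed horizon, add them to $D$, and refit $\hat\beta$.
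> 5. **Finish.** Measure $D$ on as many remaining units as the budget allows, and combine the block estimates.

## 4 Explicit solutions

**A common coefficient.** With unit costs and $\nu=\delta_\theta$, Lemma 1(b) gives $m(t)=\theta^2e^{-\theta^2t/2}$. Substituting $f=1-e^{-\theta^2t/2}$ in (4) yields (1). Even as $R^2\to1$, each discovery costs $2p$ measurements.

**Unequal costs.** Let $\nu_c=w_c\delta_\theta$. Applying Lemma 1(b) within each cost class gives

$$
m(t)=\min\Big\{\theta^2\sum_c\pi_cw_ce^{-\theta^2t_c/2}:\ t_c\ge0,\ \sum_c\pi_c\,c\,t_c\le t\Big\}.
$$

This is Koopman's search allocation problem [19]. The optimum misses a fraction $\min(1,\lambda c/w_c)$ of the signals of cost $c$, for a common multiplier $\lambda$.

**Unknown signs.** For unit costs and a probability measure $\nu$ on $\{\pm\theta_0\}$, Lemma 1(b) gives $m(t)\le\theta_0^2e^{-\theta_0^2t/4}$. Unknown signs therefore at most double (1).

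Consider the linear simulation of [1] with $p=1000$, twenty coefficients near $\pm2$, $10^4$ units and $2\times10^5$ unit-level measurements. Treating its interaction term as noise gives $b=\gamma=10$, $\theta_0^2=80$ and $\sigma^2=5$. Taking $f=0.99$ shows that $L(5.12)\le5.8$, so (5) gives a relative efficiency $v_0\Psi\ge7.7$. The oracle value is 17, and the value reported for DARTS is 0.97. Our figure is a limit evaluated at these parameters and is not a finite-sample guarantee.

**Probability matching.** Take $\nu=\delta_\theta$ and $\Lambda_t=e^{\theta W_t-\theta^2t/2}$. Suppose each candidate is sampled at a rate proportional to its posterior odds, in the spirit of Thompson sampling. This gives the stopping times $T_a=\inf\{t:\int_0^t\Lambda_u^{-1}du=a\}$.

Under $P_\theta$, Dufresne's identity [20] says that $\int_0^\infty\Lambda_u^{-1}du$ is distributed as $2/(\theta^2\mathcal E)$, with $\mathcal E$ standard exponential. The fraction found is therefore $f(a)=e^{-2/(\theta^2a)}$. Since $dT_a/da=\Lambda_{T_a}$,

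$$
E_0T_a=\int_0^a(1-f(y))\,dy\ge\frac{2(1-f(a))}{\theta^2\log(1/f(a))} .
$$

The ratio to the optimal time $2\theta^{-2}\log\frac1{1-f}$ exceeds 3.7 at $f=0.1$ and diverges as $f\to0$. This calculation concerns the limit problem, and does not analyze the reward scheme of DARTS.

## 5 Limitations and discussion

### 5.1 Limitations

The efficiency and coverage results are asymptotic. They assume independent Gaussian covariates and a constant treatment effect, and only unbiasedness is free of the model. The tuning constants of Algorithm 1 are chosen for the proof, and we report no simulations. When $N$ is proportional to $p$, we have solved only the case of equal magnitudes and costs.

### 5.2 Discussion and future work

Formula (5) lets an investigator price a search before running it, and it gives any acquisition rule a benchmark that is attainable under the same budget. Two extensions appear to need new ideas. With correlated covariates, measuring one candidate is informative about others. With panels of order $p$, a discovery can also be used to adjust earlier units, so the constant may change.

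## A Technical appendices

Constants $C$ may depend on $H$, the cost distribution, $b$ and $\gamma$, but not on $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $p\to\infty$ with $\varepsilon$ fixed.

### A.1 The stopping problem

Put

$$
M(t,w,c)=\int\theta^2e^{\theta w-\theta^2t/2}\,\nu_c(d\theta),\qquad M_t=M(t,W_t,c).
$$

By change of measure, $\operatorname{miss}(T)=E_0M_T$ whenever $E_0T<\infty$.

**Lemma 1.**

*(a) The function $m$ is convex, nonincreasing and $C$-Lipschitz. Consequently $L$ is nonincreasing and $C$-Lipschitz.*

*(b) Within a cost class, $E_0T\le t$ implies $P_\theta(T<\infty)\ge e^{-\theta^2t/2}$. For given $\theta$ and $t$, equality is attainable. For each $\eta>0$, some $T^*$ with $E_0T^*\le t$ has $P_\theta(T^*<\infty)\le e^{-\eta^2t/4}$ for all $|\theta|\ge\eta$.*

*(c) For each $\varepsilon>0$ there is $\alpha>0$, not depending on $\nu$, with the following property. If $E_0T<\infty$, the event $F$ is determined at time $T$, and $P_0(F)\le\alpha$, then*

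$$
E_0[M_T;F^c]\ge m(E_0[cT])-\varepsilon .
$$

*Proof.* For (b), Jensen's inequality and Wald's identity give $E_0e^{\theta W_T-\theta^2T/2}\ge e^{-\theta^2E_0T/2}$. Let $T_\pm=\inf\{u:\pm W_u\le\eta u/2-a\}$. Then $E_0T_\pm=2a/\eta$, and $P_\theta(T_+<\infty)=e^{-2a(\theta-\eta/2)}$ for $\theta\ge\eta$. For $\theta>0$, the rule $T_+$ with $\eta=\theta$ gives equality, and the case $\theta<0$ is symmetric. For the last claim take $T^*=\max(T_+,T_-)$ with $a=\eta t/4$.

For (a), randomizing between rules gives convexity. Part (b) gives $m(t)\ge m(0)-Ct$, which bounds every slope.

For (c), choose $T^*$ from (b) so that $\theta^2P_\theta(T^*<\infty)\le\varepsilon/(2H)$ on $[-H,H]$. On $F$, continue after $T$ with a fresh copy of $T^*$. The new rule misses at most $E_0[M_T;F^c]+\varepsilon/2$ and costs at most $E_0[cT]+\alpha E_0T^*$. Now apply (a) with $\alpha$ small. ∎

Let $t^*=Hb$, so that $t(b)\le t^*$. For a multiple $h$ of $\varepsilon$, let $\mathcal T_h$ be the randomized stopping times of the walk $(W_{k\varepsilon})_k$ with values in $\{0,\varepsilon,\dots,h\}$. Define

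$$
\operatorname{miss}_h(T)=E_0[M_T;T<h],\qquad m_h(t)=\min\{\operatorname{miss}_h(T):T\in\mathcal T_h,\ E_0[cT]=t\}.
$$

The minimum exists by weak-$*$ compactness of randomized rules. The function $m_h$ is convex and nonincreasing.

**Lemma 2.** *Suppose $t^*/(c_{\min}h)\le\min(\alpha,1/2)$. Then $|m_h-m|\le C\varepsilon$ on $[0,t^*]$. Moreover, for any finite measures $\nu_c$ on $[-H,H]$, the minimizers at $t=\varepsilon,2\varepsilon,\ldots\le t^*$ can be chosen nested.*

*Proof.* The bound $m_h\ge m-\varepsilon$ is Lemma 1(c) with $F=\{T=h\}$.

Conversely, take a rule of cost at most $t-\varepsilon$, round it up to the grid, and truncate it at $h$. The result lies in $\mathcal T_h$, because Brownian bridges do not depend on $\theta$. It costs at most $t$ and misses no more than before. Thus $m_h(t)\le m(t-\varepsilon)\le m(t)+C\varepsilon$. For $t<\varepsilon$, use $m_h(t)\le m(0)$.

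For nestedness, let $J_\lambda(T)=\operatorname{miss}_h(T)+\lambda E_0[cT]$. Backward induction gives its smallest and largest minimizers $T_\lambda^-\le T_\lambda^+$. If $-\lambda$ is a subgradient of $m_h$ at $t$, a mixture of these two attains $m_h(t)$. For $\lambda>\lambda'$,

$$
J_\lambda(T\wedge T')+J_{\lambda'}(T\vee T')=J_\lambda(T)+J_{\lambda'}(T')-(\lambda-\lambda')E_0[c(T-T')_+].
$$

Applied to minimizers, this forces $T_\lambda^+\le T_{\lambda'}^-$ almost surely. Using one uniform random variable for all the mixtures completes the proof. ∎

### A.2 Proof of Theorem 1

It suffices to obtain the bound $4/\Psi+C\varepsilon$ for small $\varepsilon$. Block sizes are rounded up to even integers. We project $\hat\beta$ onto the ball of squared radius $2H^3$, which eventually contains $\beta$. Hence always $V\le\bar V:=10H^3$. The estimates $\hat V$ and $\hat v$ below are clipped to $[1/H,\bar V]$.

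**Testing.** To test a set $A$ disjoint from $D$ at size $n$, split it greedily into groups that fit under the cap together with $D$. Run one block of $n$ units per group, all in one batch. Let $R^\circ$ be a block's residual vector, centered within arms. For each $j$ in its group $G$, let $X_{\cdot j}$ be the vector of measured values and set

$$
\xi_j=\langle X_{\cdot j},R^\circ\rangle/\|R^\circ\|.
$$

Within an arm, $\operatorname{Cov}(X_{ij},R_i)=\beta_j$. Gaussian conditioning therefore gives, conditionally on the past,

$$
\|R^\circ\|^2/V\sim\chi^2_{n-2},\qquad 
\xi_G\mid R^\circ\sim\mathcal N\!\left(\beta_G\|R^\circ\|/V,\ I-\beta_G\beta_G^\top/V\right). \tag{6}
$$

**Fitting.** Run a block of $s\log(p/s)$ units with panel $D$. Compute $\hat\beta$ by least squares on the arm-centered data, and let $\hat V$ be the residual mean square. If $|D|\le2Hs$, the number of regressors is negligible relative to the block size. Then

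$$
V=\sigma^2+\sum_{j\notin D}\beta_j^2+o_P(1),\qquad \hat V=V+o_P(1). \tag{7}
$$

**Confirming.** Choose $q_1\ge6$ with $2H^2e^{-q_1}\le\varepsilon^2$. Put $Q=16\bar V/\varepsilon^2$ and

$$
q_{l+1}=\min\{e^{q_l/2},\,2\log(p/s)\}.
$$

At stage $l$, test the surviving candidates at size $Qq_ls$ and keep those with $|\xi_j|>\sqrt{2q_l}$. Stop after the stage with $q_l=2\log(p/s)$. There are $O(\log^*(p/s))$ stages, and $\sum_lq_l=O(\log(p/s))$.

By (6), a null survives stage $l$ with probability at most $e^{-q_l}$. Its expected total cost is thus at most $Q(q_1+1)s$. The expected number of confirmed nulls is at most $p(s/p)^2=o(s)$.

Now take a signal with $|\theta_j|\ge\varepsilon$. Unless $\chi^2_{n-2}<n/2$, its statistic has conditional mean at least $2\sqrt{2q_l}$ in absolute value. For large $s$ it therefore fails stage $l$ with probability at most $e^{-q_l}$, and fails some stage with probability at most $2e^{-q_1}$. It follows that every signal, whatever its size, satisfies

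$$
\beta_j^2\,\mathbb P(j\text{ is rejected}\mid j\text{ is sent to confirmation})\le\varepsilon^2/s. \tag{8}
$$

Confirming all the signals costs $O(s^2\log(p/s))=o(ps)$.

**Survey.** Set $\zeta=\varepsilon^2/(Q(q_1+1))$, and choose $h$ with $t^*/(c_{\min}h)\le\min(\alpha,\zeta)$. Start with $D=\emptyset$ and $\hat\beta=0$. Send each candidate to confirmation independently with probability $\zeta$, and fit the survivors.

Let $\hat\nu_c$ put mass $1/(\zeta s\pi_c)$ at $\sqrt s\hat\beta_j$, clipped to $[-H,H]$, for each survivor of cost $c$. Then reset $D=\emptyset$ and $\hat\beta=0$, and fit again to obtain an estimate $\hat V_0$ of $v_0$. Let $\hat m_h$ be $m_h$ computed from $\hat\nu$. Put $\hat v(t)=\hat V_0-\hat m_h(0)+\hat m_h(t)$, and define $\hat L$ from $\hat v$ by (4).

By (8) and Markov's inequality, with probability at least $1-C\varepsilon-o(1)$ the survey costs at most $\varepsilon ps$ and rejects signals with total $\sum\beta_j^2\le\zeta\varepsilon$.

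The functions $\theta\mapsto\theta^2P_\theta(T<h\mid c)$, for $T\in\mathcal T_h$, are bounded by $\theta^2$. They are also uniformly Lipschitz, since the laws of $W$ on $[0,h]$ differ by at most $\sqrt h|\theta-\theta'|$ in total variation. Subsampling and least-squares error therefore change $\operatorname{miss}_h(T)$ by $o_P(1)$, uniformly in $T$. Rejected signals change it by at most $\varepsilon$. By Lemma 2, with probability at least $1-C\varepsilon-o(1)$,

$$
\sup_{\mathcal T_h}|\widehat{\operatorname{miss}}_h-\operatorname{miss}_h|+\sup_{[0,t^*]}|\hat v-v|+\sup_{[0,b]}|\hat L-L|\le C\varepsilon. \tag{9}
$$

**Search.** Take a spending target $\hat x\in[0,b]$, specified below. Let $T_0=0\le T_1\le\cdots$ be nested minimizers for $\hat\nu$ with $E_0[cT_r]=r\varepsilon$. Run the rounds $r\ge1$ for which $\int_0^{r\varepsilon}\hat v\le\hat x-C_1\varepsilon$, where $C_1$ is a large constant.

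Each candidate has its own walk and its own randomizing variable. In round $r$, repeatedly test at size $\varepsilon s\hat V$ all candidates that have not reached $T_r$, and advance their walks by $\sqrt\varepsilon\,\xi_j$. Then confirm those that newly reached time $h$, add the survivors to $D$, and refit. The numbers of rounds and of steps per round are $O(1)$, which gives the batch count.

We first analyze this procedure with unlimited budget and units. By (6) and (7), the next increments of any two walks are conditionally within $o_P(1)$, in total variation, of independent $\mathcal N(\varepsilon\theta_j,\varepsilon)$ variables. Each walk has at most $h/\varepsilon$ increments. So any two stopped walks can be coupled to independent ideal walks with failure probability $o(1)$, uniformly over pairs. Writing $T_r^j$ for the stopping time of candidate $j$, Chebyshev's inequality gives

$$
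\frac1p\sum_jc_jT_r^j=r\varepsilon+o_P(1),\qquad 
\sum_j\beta_j^2\mathbf 1\{T_r^j<h\}=\operatorname{miss}_h(T_r)+o_P(1). \tag{10}
$$

In expectation, at most $(\zeta+o(1))p$ nulls reach $h$. Each candidate enters confirmation at most once during the search. Thus, with probability at least $1-C\varepsilon-o(1)$, the confirmations cost at most $\varepsilon ps$, they reject signal variance at most $\varepsilon$, and $|D|\le2Hs$ throughout.

On this event, (7), (9) and (10) give $V\le v(r\varepsilon)+C\varepsilon$ after round $r$. The walk steps in the next round cost $ps\hat V(\varepsilon+o_P(1))$. Summing over rounds, with probability at least $1-C\varepsilon-o(1)$ we have, after every round $r$,

$$
V\le v(r\varepsilon)+C\varepsilon,\qquad 
\text{spending on tested candidates}\le ps\Big(\int_0^{r\varepsilon}v+C\varepsilon\Big). \tag{11}
$$

Testing $A$ at size $n$ uses at most $n\{1+c(A)/(K-2Hs-1)\}$ units. Spending $xps$ on tested candidates therefore uses at most

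$$
(1+o(1))\,xps/K+O(s\log(p/s)) \tag{12}
$$

units, including the fits. Measuring $D$ on these units costs $o(ps)$. The constant in (11) does not depend on $C_1$. For large $C_1$, the search thus stays within the budget and the sample size, and it ends with $V\le L(\hat x)+C\varepsilon$.

To make the design always feasible, we abort in any of three situations:

- $|D|>2Hs$;
- the next batch would exceed the budget or the remaining units;
- the next batch would pass unit $N/2$ before the weights below are fixed.

After an abort, the remaining units form one unadjusted block. It receives weight one if the weights were not yet fixed.

**Precision in case (A).** Take $\hat x=b$, and measure $D$ on every unit after the search. This costs $O(Ns)=o(B)$.

Let $x_i=\min\{b,iK/(ps)\}$. Give the survey units weight zero. Immediately after the survey, fix weights $w_i\propto1/\hat L(x_i)$ for the other units, summing to one. A block's weight is the sum of its units' weights. Since $t'(x)=1/L(x)$,

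$$
\frac1N\sum_{i=1}^N\frac1{L(x_i)}\to\Psi. \tag{13}
$$

Let $V_i$ be the value of $V$ in the block containing unit $i$. By (11) and (12), apart from the first $\lceil C\varepsilon N\rceil$ units,

$$
V_i\le L(x_{i-\lceil C\varepsilon N\rceil})+C\varepsilon .
$$

Since $L$ is bounded and monotone, $N^{-1}\sum_i(V_i-L(x_i))_+\le C\varepsilon$. By (9) and (13), $w_i\le(1+C\varepsilon)/(N\Psi L(x_i))$.

These bounds fail with probability at most $C\varepsilon+o(1)$. Even then, $w_i\le C/N$ and $V_i\le\bar V$. Martingale orthogonality and the Cauchy–Schwarz inequality within blocks give

$$
N\,\mathbb E(\hat\tau-\tau)^2\le4N\,\mathbb E\sum_iw_i^2V_i\le4/\Psi+C\varepsilon+o(1).
$$

**Precision in case (B).** Estimate $\theta_0^2$ by $\int\theta^4d\hat\nu/\int\theta^2d\hat\nu$, with $0/0=0$. On (9) this is consistent unless $m(0)\le C\varepsilon$, in which case every target is within $C\varepsilon$ of optimal. Choose $\hat x$ to maximize the estimated criterion in (5).

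By (12), the search uses $o(N)$ units. Give them weight zero. Divide the remaining units into two blocks. The first has panel $D$ and is as large as the budget permits. The second is unadjusted. Weight their units in proportion to $1/\hat V$ and $1/\hat V_0$, respectively.

Only $o_P(s)$ nulls are confirmed, so $|D|/s=(v_0-V)/\theta_0^2+o_P(1)$. If the first block contains a fraction $\phi$ of the units, the precision is, up to $o_P(1)$,

$$
\frac\phi V+\frac{1-\phi}{v_0}=\frac1{v_0}\Big[1+\frac{\phi(v_0-V)}V\Big]
\ge\frac1{v_0}\Big[1+\frac{\min\{v_0-V,\ \theta_0^2(b-\hat x)/\gamma\}}V\Big]-C\varepsilon.
$$

The right side decreases in $V$, so it is at least $\Psi-C\varepsilon$. The failure event is handled as in case (A).

**Validity.** The weights are fixed before their blocks and sum to one, so unbiasedness follows from Section 2.

All decisions use only arm-centered data. Under (2), a block's arm means are independent of its centered data. Given all centered data and randomization, $\hat\tau-\tau$ is therefore exactly normal, with mean zero and variance

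$$
\Omega=\sum_k4a_k^2V_k/n_k\ge4\sigma_p^2/N.
$$

There are $O(N/s)$ blocks, and $a_k\le Cn_k/N$. Hence

$$
\mathbb E|\widehat{\mathrm{se}}^2-\Omega|\le CN^{-2}\,\mathbb E\sum_k\sqrt{n_k}=o(1/N).
$$

Slutsky's theorem completes the proof. ∎

### A.3 Proof of Theorem 2

**The prior.** Set $\mu=0$. Draw $\tau$ from a smooth density supported on $[-1,1]$ with finite Fisher information $I_0$. Draw the $\theta_j$ independently, placing $\theta_j$ in $d\theta$ with probability $(s/p)\nu_{c_j}(d\theta)$ and at zero otherwise. Set

$$
\sigma_p^2=\max\{v_0-\|\beta\|^2,\ \sigma^2/2\}.
$$

These populations converge to $(\nu,\sigma)$ in probability. In this section, let

$$
V_i=\sigma_p^2+\sum_{j\notin S_i}\beta_j^2\ \ge\ \sigma^2/2.
$$

Put $U_i=Y_i-\tau(Z_i-\frac12)$, where $Z_i$ is the assignment, and $e_i=U_i-\sum_{j\in S_i}\beta_jX_{ij}$. Given the parameters, the past, and the measured covariates and assignments of the batch, the $e_i$ are independent $\mathcal N(0,V_i)$ variables. The score for $\tau$ is $\sum_i(Z_i-\frac12)e_i/V_i$.

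The van Trees inequality [21] bounds Bayes risk below by the reciprocal of the prior information plus the mean Fisher information. For each $\beta$, it gives

$$
\sup_{|\tau|\le1}\mathbb E_{\tau,\beta}(\hat\tau-\tau)^2\ge\Big(I_0+\frac14\,\mathbb E\Big[\sum_iV_i^{-1}\,\Big|\,\beta\Big]\Big)^{-1}.
$$

It therefore suffices to prove

$$
\limsup\ \mathbb E\,\frac1N\sum_iV_i^{-1}\le\Psi. \tag{14}
$$

Indeed, take shrinking neighborhoods of $(\nu,\sigma)$ whose prior probabilities tend to one. By (14), they contain values of $\beta$ for which the conditional mean is at most $\Psi+o(1)$.

From now on, regard $\tau$ as external randomness. Then $S_i$ is determined by external randomness and the data $(X_{l,S_l},U_l)_{l<i}$. Call an index $\iota\in[N]$ *predictable* if each event $\{\iota=i\}$ is determined in the same way.

Let $\mathcal Z$ be the set of nulls. Define the normalized spending on nulls, and the Brownian time that it buys, by

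$$
z_i=\frac{c(S_i\cap\mathcal Z)}{ps},\qquad u_i=\sum_{l<i}\frac{z_l}{V_l}\le C.
$$

**Lemma 3.** *Uniformly over designs and predictable $\iota$, we have $\mathbb E\,(v(u_\iota)-V_\iota)_+\to0$.*

*Proof.* Fix $\varepsilon>0$.

*Step 1: Brownian embedding.* For $j\in\mathcal Z$, set

$$
T_j=\sum_{i<\iota:\,j\in S_i}\frac{e_i^2}{sV_i^2},\qquad 
W_j=\sum_{i<\iota:\,j\in S_i}\frac{X_{ij}e_i}{\sqrt s\,V_i}.
$$

Given $\beta$, the past and $e_i$, the measured null covariates of unit $i$ are independent standard normals. We may therefore generate them from independent Brownian motions $W^j$. First draw $e_i$. Then advance the clock of each measured null by $e_i^2/(sV_i^2)$, and read $X_{ij}$ from the increment. This gives $W_j=W^j(T_j)$ exactly.

Moreover,

$$
\frac1p\sum_{j\in\mathcal Z}c_jT_j-u_\iota=\sum_{i<\iota}\frac{z_i}{V_i}\Big(\frac{e_i^2}{V_i}-1\Big)=o_P(1), \tag{15}
$$

because this martingale has variance at most $C\,\mathbb E\sum_iz_i^2\le CK/(ps)$.

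*Step 2: a pathwise bound.* For $\lambda>0$, put $g(\lambda)=\inf_t\{m(t)+\lambda t\}$. Let $\chi:[0,h]\to[0,1]$ be continuous, equal to one on $[0,h-1]$, and zero at $h$. Define

$$
G_t=\chi(t)(M_t\wedge A)+\lambda ct .
$$

For large constants $A$ and $h$, every stopping time $T\le h$ satisfies $E_0G_T\ge g(\lambda)-\varepsilon$. This is immediate if $\lambda E_0[cT]\ge m(0)$. Otherwise, Markov's inequality gives $P_0(T>h-1\text{ or }M_T>A)\le\alpha$, and Lemma 1(c) applies.

The envelope $\operatorname*{ess\,inf}_{t\le T\le h}E_0[G_T\mid\mathcal F_t]$ is a bounded submartingale lying below $G_t$. Its Doob–Meyer decomposition gives numbers $y(c)$ with $\sum_c\pi_cy(c)\ge g(\lambda)-\varepsilon$, and a square-integrable martingale $\Gamma$ with $\Gamma_0=0$, such that almost surely

$$
(M_t\wedge A)+\lambda ct\ \ge\ G_{t\wedge h}\ \ge\ y(c)+\Gamma_{t\wedge h}\qquad\text{for all }t\ge0.
$$

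Apply this to each $W^j$ at time $T_j$. In the construction of Step 1, the increments of the martingales $\Gamma^j$ at each unit are conditionally centered and independent across $j$. The variables $\Gamma^j_{T_j\wedge h}$ are therefore orthogonal, with second moments $O(1)$. Their average is $o_P(1)$.

Write $M_j=M(T_j,W_j,c_j)$. By (15),

$$
\frac1p\sum_{j\in\mathcal Z}(M_j\wedge A)\ge g(\lambda)-\lambda u_\iota-\varepsilon-o_P(1).
$$

By Lemma 1(a), the maximum of finitely many lines $g(\lambda)-\lambda u$ is within $\varepsilon$ of $m(u)$ on $[0,C]$. Taking the largest of the corresponding constants $A$ gives

$$
\frac1p\sum_{j\in\mathcal Z}(M_j\wedge A)\ge m(u_\iota)-2\varepsilon-o_P(1). \tag{16}
$$

*Step 3: the exact likelihood ratio.* Let $\mathcal G_j=\{\|\beta_{-j}\|^2\le v_0-3\sigma^2/4\}$. The intersection of these events has probability tending to one. On $\mathcal G_j$, for large $s$, the variance of $U_i$ equals $v_0$ whatever the value of $\beta_j$. So $\beta_j$ affects only the units on which $j$ is measured.

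Given $\beta_{-j}$, let $\Lambda_j(\theta)$ be the likelihood ratio of $\beta_j=a=\theta/\sqrt s$ against $\beta_j=0$, for the data before $\iota$. Let $\varphi_V$ be the $\mathcal N(0,V)$ density. With $e_i$ and $V_i$ computed at $\beta_j=0$, each measurement of $j$ contributes

$$
\log\frac{\varphi_{V_i-a^2}(e_i-aX_{ij})}{\varphi_{V_i}(e_i)}
=\frac{aX_{ij}e_i}{V_i}-\frac{a^2e_i^2}{2V_i^2}+\frac{a^2(1-X_{ij}^2)}{2V_i}+O\Big(s^{-3/2}\big(1+X_{ij}^2+e_i^2/V_i\big)\Big).
$$

The first two terms sum to $\theta W_j-\theta^2T_j/2$. Over the first $s^{5/4}$ measurements of a null $j$, the partial sums of the other terms are $o_P(1)$ uniformly in $|\theta|\le H$. This follows from Doob's inequality for the third term and Markov's inequality for the remainder.

The budget permits only $O(ps^{-1/4})$ candidates to be measured more often than that. Thus (16) also holds with $M_j$ replaced by

$$
\tilde M_j=\int\theta^2\Lambda_j(\theta)\,\nu_{c_j}(d\theta).
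$$

*Step 4: from nulls to signals.* Put $d=(v(u_\iota)-V_\iota)_+$ and $\omega=d\wedge1$. On $\mathcal G_j$, hold the panels fixed and change $\beta_j$ to zero. This changes $V_\iota$ by $O(1/s)$. It changes $u_\iota$ by $O(1/s+N/(ps))=o(1)$. Hence it changes $\omega$ by $o(1)$, uniformly.

Changing measure in one coordinate at a time gives

$$
\begin{aligned}
\mathbb E\Big[\omega\sum_{j\notin S_\iota}\beta_j^2\Big]
&\ge\frac1p\sum_j\int\theta^2\,\mathbb E\big[\omega\mathbf 1_{\mathcal G_j}\mathbf 1\{j\notin S_\iota\}\mid\theta_j=\theta\big]\,\nu_{c_j}(d\theta)\\
&\ge\frac1p\sum_j\mathbb E\big[\omega\mathbf 1_{\mathcal G_j}\mathbf 1\{j\notin S_\iota\}\tilde M_j\mid\beta_j=0\big]-o(1)\\
&\ge\mathbb E\Big[\frac\omega p\sum_{j\in\mathcal Z}(\tilde M_j\wedge A)\Big]-\frac{AK}{c_{\min}p}-o(1)\\
&\ge\mathbb E[\omega\,m(u_\iota)]-2\varepsilon-o(1).
\end{aligned}
$$

The last line uses Step 3 and $K=o(p)$. Since $\mathbb E|\sigma_p^2-\sigma^2|\to0$, we obtain $\mathbb E[(d\wedge1)d]\le2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary and $d$ is bounded, $\mathbb Ed\to0$. ∎

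**The learning curve cannot be beaten.** Write $d_i=(v(u_i)-V_i)_+$. Let $\iota(y)$ be the first unit at which cumulative spending exceeds $yps$, or $N$ if there is none. This index is predictable, so Lemma 3 gives

$$
\mathbb E\sum_iz_id_i\le\int_0^{B/(ps)}\mathbb E\,d_{\iota(y)}\,dy\to0.
$$

Since $v$ is nonincreasing, simultaneously for all $i$,

$$
\int_0^{u_i}v\le\sum_{l<i}\frac{z_l\,v(u_l)}{V_l}\le\sum_{l<i}z_l+C\sum_lz_ld_l=\sum_{l<i}z_l+o_P(1).
$$

Combining this with (4) and Lemma 3 at $\iota=i$ yields

$$
\max_i\ \mathbb E\Big(L\Big(\sum_{l<i}z_l\Big)-V_i\Big)_+\to0. \tag{17}
$$

**Case (A).** The budget and the cap give $\sum_{l<i}z_l\le x_i+o(1)$. Thus (17) and (13) imply (14).

**Case (B).** Let $x=\min\{b,\sum_lz_l\}$ and $\kappa_i=\sum_{j\in S_i}\beta_j^2$. With probability tending to one, $V_i=v_0-\kappa_i$ for all $i$, and then

$$
\frac1{V_i}=\frac1{v_0}\Big(1+\frac{\kappa_i}{V_i}\Big).
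$$

By (17) and monotonicity of $L$, we have $N^{-1}\sum_i(L(x)-V_i)_+=o_P(1)$. Each measurement of a signal adds $\theta_0^2/s$ to $\sum_i\kappa_i$, and there are at most $(b-x+o(1))ps$ such measurements. Therefore

$$
\frac1N\sum_i\frac{\kappa_i}{V_i}\le\frac{\min\{v_0-L(x),\ \theta_0^2(b-x)/\gamma\}}{L(x)}+o_P(1).
$$

Maximizing over $x$ and using $V_i\ge\sigma^2/2$ gives (14). ∎

### A.4 Proof of Theorem 3

Use the prior of Appendix A.3. We may assume $\nu\ne0$. Draw $(J,\theta)$ with probability proportional to $\nu_{c_J}(d\theta)$. Let $Q_1$ be the joint law of $(J,\theta,\beta_{-J})$, the external randomness and the data when $\beta_J=\theta/\sqrt s$. Let $Q_0$ be the corresponding law when $\beta_J=0$. Both give $\mathcal G_J$ probability tending to one.

Let $n_r$ count the measurements of $J$ in the first $r$ batches. It is determined before batch $r$ is observed. Since $\mathbb P(\beta_j=0)\to1$ uniformly in $j$, the budget gives $E_{Q_0}n_r=O(B/p)=O(s)$.

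We show by induction that $n_r/s$ is also tight under $Q_1$, starting from $n_0=0$. Suppose that $n_{r-1}/s$ is tight. On $\mathcal G_J$, each measurement of $J$ adds a term to the log likelihood ratio whose conditional mean and variance under $Q_1$ are $O(1/s)$. The log likelihood ratio of the first $r-1$ batches is therefore tight under $Q_1$. Hence $Q_1$ is contiguous to $Q_0$ on these data. Since $n_r/s$ is a function of them and is tight under $Q_0$, it is tight under $Q_1$.

After a bounded number $\bar r$ of batches, $n_{\bar r}/N\to0$ in $Q_1$-probability, because $s=o(N)$. This ratio is at most one, so

$$
\mathbb E\,\frac1N\sum_i\sum_{j\in S_i}\beta_j^2\le C\,E_{Q_1}\frac{n_{\bar r}}N\to0.
$$

Thus $\mathbb E\,N^{-1}\sum_iV_i^{-1}\to1/v_0$. The van Trees argument of Appendix A.3 gives the bound $4v_0$. ∎
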